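# SMOOTHING ARBITRARY DATA SETS INTO SERRA'S REGULAR MODEL

Claude

*Autonomous unpublished manuscript*

Granulometric smoothing aims to turn a data cloud in $\mathbf R^d$ into a set along whose boundary a ball of radius $r$ rolls on both sides, but it can fail to do so. We study what it costs to succeed for every data set. An increasing map, acting on binned data, is constructed whose value is always such a set, contains the data, and lies within distance $Cr\sqrt d$ of them, with $C$ universal. No increasing map that is binned or translation equivariant can improve the order $\sqrt d$. This is also the exact worst-case order for sets on the flat torus. A second construction stays within $O(r\log d)$ of the data in the maximum norm. For Lipschitz densities we obtain nested level set estimates that satisfy the rolling condition for every sample, with a smoothing bias of optimal order among such maps. The lower bounds use translation symmetry, and whether they hold without it is left open.

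*Key words and phrases.* Granulometry, rolling condition, reach, level sets, randomized rounding, threshold functions.

## 1. Introduction.

A set estimate is easier to interpret if it has no corners, thin necks or narrow gaps. All three are excluded by asking that a ball of radius $r$ roll along both sides of its boundary. Walther (1997) built a theory of level set estimation on the class $\mathscr G(r)$ of such sets, which is a quantitative form of Serra's (1982) regular model.

Walther's estimator is a union of balls, and it is made regular by rolling a further ball along its outside. This step works for large samples if the gradient of the density is Lipschitz and bounded away from zero near the contour. In his Section 3, Walther asks whether rolling balls along the inside and the outside, possibly many times, will regularize an arbitrary set. He notes that it will not.

This leaves the question of whether some other operation always succeeds, and how far it has to move the data. In a fixed dimension one can round off a union of small cubes. The difficulty lies in the dependence on $d$, which matters because a main attraction of granulometric smoothing is that its computational cost is linear in the dimension. At a vertex of the grid $2^d$ cubes meet, in an arbitrary pattern. Smoothing the distance function of the data does not solve the problem either, since the result may have critical points at the level where it is to be cut.

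We show that a displacement of order $r\sqrt d$ suffices. The map that achieves it preserves inclusion and, like a histogram, works on binned data. We also show that this order is necessary for all inclusion-preserving maps that are binned, with bins of any size, or that commute with translations, as morphological operations do. The obstruction is topological: a periodic member of $\mathscr G(r)$ whose period is less than $4r$ must be the whole space. The construction is probabilistic, and rests on a lower bound for the linear part of a Boolean function that is close to a weighted majority.

Section 2 gives two constructions and the lower bound. Section 3 applies them to level sets. Section 4 discusses related work and the limits of the results. The proofs are in Section 5.

## 2. Smoothers and their windows.

Write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball and $B_r^\circ(x)$ for the open ball with center $x$ and radius $r$. Further, $d(x,A)$ is the distance from $x$ to $A$, and $A\oplus K=\{x+y:x\in A,\ y\in K\}$.

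Let $\mathscr G(r)$ be the class of nonempty closed sets $G$ such that for each $x\in\partial G$ there is a unit vector $\nu$ with

$$B_r^\circ(x-r\nu)\subset G,\qquad B_r^\circ(x+r\nu)\cap G=\varnothing. \tag{1}$$

Its compact members are the sets characterized in Theorem 1 of Walther (1997); see also Lewicka and Peres (2020).

A *smoother of radius $r$* is a map $T$ from the nonempty finite subsets of $\mathbf R^d$ into $\mathscr G(r)$ such that

$$S\subset T(S)\subset T(S')\qquad\text{whenever } S\subset S'.$$

A compact set $K$ is a *window* for $T$ if $T(S)\subset S\oplus K$ for all $S$.

For $h>0$, the *bins* are the cubes $m+[-h/2,h/2)^d$ with $m\in h\mathbf Z^d$, and $\hat S$ is the set of centers of the bins that meet $S$. We call $T$

- *stationary* if it commutes with all translations;
- *binned* if, for some $h$, it commutes with the translations in $h\mathbf Z^d$ and depends on $S$ only through $\hat S$.

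### 2.1. *A smoother with a Euclidean window.*

Put $h=400r$ and choose the unit of length so that $h=1$. Let $\delta=1/180$. The construction has three steps, and it makes sense for any nonempty $S$.

First, replace the squared distance to $\hat S$ by

$$u(x)=\frac\delta4\,\inf_Y\big\{\mathbb E|x-Y|^2+|x-\mathbb EY|^2\big\}, \tag{2}$$

where $Y$ ranges over the random vectors that take finitely many values, all in $\hat S$.

Second, give a score to each *cell* $C=C_1\times\dots\times C_d$, where each $C_i$ is a point $\{j\}$ or an interval $[j,j+1]$ with $j\in\mathbf Z$. Let $q$ be the function of period 1 that equals $t(1-t)$ on $[0,1]$, and set

$$W(C)=\dim C+\max_{z\in C}\Big\{\sum_{i}q(z_i)-u(z)\Big\}. \tag{3}$$

Third, round $x\in\mathbf R^d$ to a random cell $C(x)$ with independent factors. With probability $\cos^2\pi x_i$ the $i$th factor is the integer nearest to $x_i$. With probability $\sin^2\pi x_i$ it is the interval $[j,j+1]$ that contains $x_i$. Ambiguous choices have probability zero. Define

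$$F(x)=\mathbb P\big(W(C(x))\ge0\big),\qquad T_1(S)=\{x:F(x)\ge1/2\}.$$

**THEOREM 1.** *For every $d\ge1$, $r>0$ and nonempty $S\subset\mathbf R^d$,*

$$T_1(S)\in\mathscr G(r)\qquad\text{and}\qquad S\subset T_1(S)\subset S\oplus C_0r\sqrt d\,B,$$

*where $C_0=12600$. On finite sets, $T_1$ is a binned smoother.*

In particular, any two sets at distance $D>0$ can be separated by a hypersurface with rolling radius of order $D/\sqrt d$. The constant $C_0$ has not been optimized.

### 2.2. *A smoother with a cubical window.*

Now choose the unit of length so that $r=1/4$, and put $b=2\log(16d)$ and $h=2b$. For $k=(i,j)\in\{1,\dots,d\}\times\mathbf Z$ let

$$\psi_k(x)=(-1)^j\big(x_i-(j-\tfrac12)b\big).$$

These are signed distances to a grid of hyperplanes with alternating orientations. Encode a bin center $m$ by the sequence $\rho^m_k=\mathbf 1\{\psi_k(m)<0\}$, and define

$$Q(x)=\min\Big\{\sum_ke^{\psi_k(x)}\rho_k^2:\ \rho\in\operatorname{conv}\{\rho^m:m\in\hat S\}\Big\},\qquad T_2(S)=\{x:Q(x)\le1\}.$$

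**THEOREM 2.** *For every $d\ge1$ and $r>0$, $T_2$ is a binned smoother of radius $r$ with window $24r\log(16d)\,[-1,1]^d$.*

REMARK 1. Neither map requires a pass through the grid. If $S$ has $n$ points, then $Q(x)$ is the minimum of a convex quadratic form on a simplex with at most $n$ vertices. Each coefficient is a sum of $2d$ geometric series, so the form is set up in $O(dn^2)$ operations. By (8) below, $W(C)$ is given by a convex quadratic program in at most $n+d$ variables. The number of Monte Carlo draws needed to evaluate $F(x)$ to a given accuracy depends on neither $n$ nor $d$.

### 2.3. *Lower bounds.*

A window must contain a ball of radius $r$. The next theorem shows that for stationary and binned smoothers it must be as large as a cube of side $2r$, both in volume and in radius.

**THEOREM 3.** *Let $K$ be a window of a stationary or binned smoother of radius $r$. Then $\operatorname{Leb}(K)\ge(2r)^d$, and $K$ contains a point $x$ with $|x_i|\ge r$ for all $i$. In the stationary case both statements hold with $2r$ in place of $r$.*

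Let $R_p$ be the infimum of the radii of the centered $\ell^p$ balls that are windows of stationary or binned smoothers of radius $r$. Theorems 1–3 and Hölder's inequality give

$$
\begin{aligned}
rd^{1/p}&\le R_p\le C_0\,rd^{1/p}, &&1\le p\le2,\\
rd^{1/p}&\le R_p\le 24\,rd^{1/p}\log(16d), &&2<p\le\infty .
\end{aligned}
$$

Since $\operatorname{Leb}(\sqrt d\,B)\le(2\pi e)^{d/2}$, the infimum of $\operatorname{Leb}(K)^{1/d}$ over their windows is of order $r$, uniformly in $d$.

On the torus $\mathbf R^d/\mathbf Z^d$ there is a version that involves no class of maps.

**THEOREM 4.** *Let $\kappa_d$ be the infimum of the numbers $\kappa$ with the following property: for every $r>0$ and every nonempty closed $\mathbf Z^d$-periodic set $S$ there is a $\mathbf Z^d$-periodic $G\in\mathscr G(r)$ with $S\subset G\subset S\oplus\kappa rB$. Then*

$$2\sqrt d\le\kappa_d\le2C_0\sqrt d .$$

REMARK 2. Theorem 3 also applies to filters that may discard points. Suppose that $T$ is an increasing, translation equivariant map on compact sets, that its nonempty values lie in $\mathscr G(r)$, and that $\{x:x+RB\subset S\}\subset T(S)\subset S\oplus RB$. Then $S\mapsto T(S\oplus RB)$ is a stationary smoother with window $2RB$. Hence $R\ge r\sqrt d$.

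## 3. Estimating level sets.

Let $X_1,X_2,\dots$ be i.i.d. with density $f$, and let $L(\lambda)=\{f\ge\lambda\}$. Following Walther (1997), take a pilot estimate $\hat f_n$ and select the points $\mathscr X_n^+(\lambda)=\{X_i:i\le n,\ \hat f_n(X_i)\ge\lambda\}$. Given a smoother $T$, put

$$L_n^T(\lambda)=T\big(\mathscr X_n^+(\lambda)\big),\qquad T(\varnothing)=\varnothing .$$

For every sample these sets are nested in $\lambda$, and each of them is empty or belongs to $\mathscr G(r)$.

Level sets can jump at a critical level, so we measure the error on the scale of the levels. Call $T$ measurable if $d(y,T(\{x_1,\dots,x_N\}))$ is a Borel function of $(x_1,\dots,x_N)$ for all $y$ and $N$.

**THEOREM 5.** (a) *Let $f$ be Lipschitz with constant $M$, let $\lambda_0>0$, and put*

$$\varepsilon_n=\|\hat f_n-f\|_\infty+C_0Mr\sqrt d,\qquad p_0=\lambda_0(400r)^d .$$

*With probability at least $1-p_0^{-1}e^{-np_0}$,*

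$$L(\lambda+\varepsilon_n)\subset L_n^{T_1}(\lambda)\subset L(\lambda-\varepsilon_n)\qquad\text{for all }\lambda\ge\lambda_0 .$$

(b) *Let $T$ be any measurable stationary or binned smoother of radius $r$. There are $M>0$ and a density $f$ with Lipschitz constant $M$ such that the following holds at the level $\lambda=Mr\sqrt d/2$. If $\|\hat f_n-f\|_\infty\to0$ a.s., then a.s., for all large $n$, the set $L_n^T(\lambda)$ contains a point at which $f=0$.*

Thus the term $Mr\sqrt d$ in (a) cannot be improved by more than a universal factor for these smoothers, however large the sample and however good the pilot estimate.

REMARK 3. Suppose that $\|\hat f_n-f\|_\infty=O((\log n/n)^{1/(d+2)})$ a.s., which is the usual rate for Lipschitz densities, and take $r=(\log n/n)^{1/(d+2)}$. The failure probabilities in (a) are then summable, and $\varepsilon_n$ has the same order as this bound for the pilot. No lower bound on the gradient is needed, and the true level sets need not satisfy a rolling condition.

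## 4. Comparison with other approaches.

The earlier results known to us that produce a rolling ball assume regularity of the input. Walther (1997, 1999) treats sets close to a member of $\mathscr G(r)$. Chazal, Cohen-Steiner, Lieutier and Thibert (2007) regularize by double offsets when the $\mu$-reach is positive, which excludes nearly critical points of the distance function. Dal Poz Kouřimská, Lieutier and Wintraecken (2024) smooth manifolds that already have positive reach. The data-driven versions of Walther's method, due to Rodríguez-Casal and Saavedra-Nieves (2019) and Bolón, Crujeiras and Rodríguez-Casal (2024), assume that the true level sets are regular.

For arbitrary data, Bungert, García Trillos and Murray (2023) obtain robust classifiers whose boundaries are locally $C^{1,1/3}$, which is weaker than (1). The quantitative Sard and transversality theorems of Yomdin (1983) and Donaldson (1996) allow one to avoid nearly critical points, but they treat the dimension as a constant. We know of no published bound with the dependence on $d$ of Theorems 1–4.

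Several ingredients are borrowed. Formula (2) is a regularization of the type introduced by Lasry and Lions (1986), and it is close to Edelsbrunner's (1999) skin surfaces. Gotsman and Linial (1994) showed that a weighted majority of fair coins has substantial Fourier weight in degree at most one. Lemma 2 is a perturbed version of this for arbitrary biases, proved with Esseen's (1966) characteristic function method. The two inequalities in (13) express the duality of extremal length and width in a network [Duffin (1962)]. The projection used in Lemma 4 is that of Federer (1959).

Three limitations should be noted.

1. The maps $T_1$ and $T_2$ also move sets that are already regular. Under Walther's assumptions his estimator has no asymptotic bias at a small fixed radius, and it remains preferable there.
2. Both maps are binned. We do not know whether a stationary smoother attains the order $\sqrt d$.
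3. All the lower bounds come from periodicity. In Theorem 4 the extremal example has $r$ just above a quarter of the period. We do not know whether a method with no translation symmetry can beat the order $\sqrt d$ on compact subsets of $\mathbf R^d$.

## 5. Proofs.

Condition (1) will be checked through the following fact. If $c>0$, $|g|\ge2cr$ and $\nu=g/|g|$, then

$$\langle g,t\rangle+c|t|^2<0\qquad\text{for all }t\in B_r^\circ(-r\nu). \tag{4}$$

Indeed, such $t$ satisfy $|t|^2<-2r\langle\nu,t\rangle$.

In the first two lemmas, $\xi_1,\dots,\xi_d$ are independent Bernoulli variables with means $s_i\in[0,1]$ and variances $v_i$, and $V=\sum v_i$. For a function $H$ on $\{0,1\}^d$, let $\Delta_iH$ be its increment when the $i$th argument changes from 0 to 1. We use the inequality of Efron and Stein (1981), in the form

$$\operatorname{Var}H(\xi)\le\sum_iv_i\,\mathbb E(\Delta_iH)^2. \tag{5}$$

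We also use the inequality of Harris (1960), which says that two increasing functions of $\xi$ have nonnegative covariance.

**LEMMA 1.** *Let $u:\mathbf R^d\to\mathbf R$ have a $\delta$-Lipschitz gradient, where $\delta=1/180$. Put $\phi(z)=u(z)+|z|^2-\sum z_i$ and*

$$W(\xi)=\sum_i\xi_i-\min\{\phi(z):0\le z_i\le\xi_i\text{ for all }i\}.$$

*Then $W$ is increasing, and there are constants $w_i\ge1$ such that $R=W-\sum w_i\xi_i$ satisfies $\operatorname{Var}R\le V/60^2$.*

PROOF. Monotonicity is clear. The function $\phi$ satisfies

$$\Big(1-\frac\delta2\Big)|z'-z|^2\le\phi(z')-\phi(z)-\langle\nabla\phi(z),z'-z\rangle\le\Big(1+\frac\delta2\Big)|z'-z|^2. \tag{6}$$

For $y\in[0,1]^d$, let $z(y)$ be its unique minimizer on $\prod[0,y_i]$, and put $\gamma(y)=\nabla u(z(y))$. The optimality conditions read

$$z_i(y)=\min\big\{y_i,\ \tfrac12(1-\gamma_i(y))_+\big\}.$$

Therefore $|z(y)-z(y')|\le|y-y'|+\frac12|\gamma(y)-\gamma(y')|$. Since $\nabla u$ is $\delta$-Lipschitz, it follows that

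$$|\gamma(y)-\gamma(y')|\le\tfrac32\delta\,|y-y'|. \tag{7}$$

Let $\beta(x)=\max_{0\le t\le1}\{t(1-x)-t^2\}$. This function is nonnegative and 1-Lipschitz. Fix $i$, and let $\xi^0,\xi^1$ be obtained from $\xi$ by setting the $i$th coordinate to 0 and 1. Write $z=z(\xi^0)$, $z'=z(\xi^1)$ and $x=\gamma_i(\xi^0)$. Then $z_i=0$ and $\partial_i\phi(z)=x-1$.

Comparing $z'$ with the points $z+te_i$, $0\le t\le1$, and using the upper bound in (6), we get

$$\phi(z)-\phi(z')\ge\beta(x)-\delta/2.$$

For $j\ne i$, the optimality of $z$ gives $\partial_j\phi(z)(z_j'-z_j)\ge0$. So the lower bound in (6) yields, with $t=z_i'$,

$$\phi(z)-\phi(z')\le t(1-x)-(1-\delta/2)t^2\le\beta(x)+\delta/2 .$$

Hence $|\Delta_iW-1-\beta(\gamma_i(\xi^0))|\le\delta/2$.

Take $w_i=1+\beta(\gamma_i(s))$, where $s=\mathbb E\xi$. Applying (7) to $\xi^0$ and $\xi$ gives

$$|\Delta_iR|\le2\delta+|\gamma_i(\xi)-\gamma_i(s)|.$$

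Now use (5), Minkowski's inequality, $v_i\le1/4$, (7) and $\mathbb E|\xi-s|^2=V$ to obtain

$$\sqrt{\operatorname{Var}R}\le2\delta\sqrt V+\tfrac12\big(\mathbb E|\gamma(\xi)-\gamma(s)|^2\big)^{1/2}\le\tfrac{11}4\delta\sqrt V\le\frac{\sqrt V}{60}.\qquad\square$$

**LEMMA 2.** *Let $W=\sum w_i\xi_i+R$ be an increasing function on $\{0,1\}^d$, with all $w_i\ge1$ and $\operatorname{Var}R\le V/60^2$. Put $\chi=\mathbf 1\{W\ge0\}$ and $I_i=\mathbb E\Delta_i\chi$. If $\mathbb E\chi=1/2$, then*

$$\Big(\sum_iv_iI_i^2\Big)^{1/2}\ge\frac1{50}.$$

PROOF. By (5), $V\ge\operatorname{Var}\chi=1/4$. The sum $\sum v_i\min(w_i/\omega,1)^2$ is continuous in $\omega$, equals $V$ at $\omega=1$, and tends to 0 as $\omega\to\infty$. So we can choose $\omega\ge1$ such that the numbers $\alpha_i=\min(w_i/\omega,1)$ satisfy

$$\sum_iv_i\alpha_i^2=\tfrac14 .$$

As $\alpha_i\ge1/\omega$, we have $\sqrt V/\omega\le1/2$.

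Let $\tau(t)=\max(-1,\min(t,1))$, and set

$$Z=\frac1\omega\Big(\mathbb ER+\sum_iw_i\xi_i\Big),\qquad\sigma=2\chi-1.$$

Then $\mathbb E|\tau(Z)-\tau(W/\omega)|\le\sqrt{\operatorname{Var}R}/\omega\le1/120$. Since $\sigma\,\tau(W/\omega)=|\tau(W/\omega)|$, it follows that

$$\mathbb E\,\sigma\tau(Z)\ge\mathbb E|\tau(Z)|-\tfrac1{60}.$$

Next we bound $\mathbb E|\tau(Z)|$ from below. For $0\le\theta\le2$ we have $1-\cos\theta t\le2|\tau(t)|$ for all $t$, so

$$
\begin{aligned}
1-2\,\mathbb E|\tau(Z)|\le|\mathbb Ee^{\mathrm i\theta Z}|
&=\prod_i\big[1-2v_i(1-\cos(\theta w_i/\omega))\big]^{1/2}\\
&\le\exp\Big\{-\sum_iv_i\big(1-\cos(\theta w_i/\omega)\big)\Big\}.
\end{aligned}
$$

For $t>0$, the average of $1-\cos\theta t$ over $\theta\in[0,2]$ is $1-\sin(2t)/(2t)\ge\frac12\min(t,1)^2$. Hence the sum in the exponent is at least $1/8$ for some $\theta$. Consequently

$$\mathbb E\,\sigma\tau(Z)\ge\tfrac12(1-e^{-1/8})-\tfrac1{60}>\tfrac1{25}.$$

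On the other hand, $\Delta_i\tau(Z)\le\min(w_i/\omega,2)\le2\alpha_i$, so $2\sum\alpha_i\xi_i-\tau(Z)$ is increasing. The function $\sigma$ is increasing and has mean zero, and $\operatorname{Cov}(\sigma,\xi_i)=2v_iI_i$. The Harris and Cauchy–Schwarz inequalities give

$$\mathbb E\,\sigma\tau(Z)\le4\sum_i\alpha_iv_iI_i\le2\Big(\sum_iv_iI_i^2\Big)^{1/2}.\qquad\square$$

PROOF OF THEOREM 1. We work with $h=1$ and $r=1/400$. The construction depends only on $\hat S$ and commutes with integer translations. Enlarging $S$ decreases $u$, and hence increases $W$, $F$ and $T_1(S)$.

*The inclusions.* Let $x$ lie in the bin of $m\in\hat S$. Then $m\in C(x)$ a.s. and $u(m)=0$, so $F(x)=1$. Thus $T_1(S)$ contains every bin that meets $S$.

Conversely, let $F(x)>0$. By (3), some possible value of $C(x)$ contains a point $z$ with $u(z)\le5d/4$. As $u\ge(\delta/4)\,d(\cdot,\hat S)^2$, we get $d(z,\hat S)\le30\sqrt d$. Moreover $|x-z|\le\sqrt d$, and each point of $\hat S$ is within $\sqrt d/2$ of a point of $S$. So $x$ is within $31.5\sqrt d=C_0r\sqrt d$ of a point of $S$.

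*Regularity of $u$.* We have

$$\mathbb E|x-Y|^2+|x-\mathbb EY|^2=\mathbb E|Y|^2+|2x-\mathbb EY|^2-2|x|^2. \tag{8}$$

It follows that $u-\delta|x|^2/2$ is an infimum of affine functions, and so is concave. Also, $u+\delta|x|^2/2$ is the infimum over the law of $Y$ of a function that is jointly convex in $x$ and that law, and so is convex. A function with these two properties has a $\delta$-Lipschitz gradient, because its mollifications have Hessians between $-\delta I$ and $\delta I$.

*Regularity of $F$.* The probability that the $i$th factor of $C(x)$ equals $\{j\}$ is $\cos^2(\pi x_i)\mathbf 1\{|x_i-j|\le1/2\}$. The probability that it equals $[j,j+1]$ is $\sin^2(\pi x_i)\mathbf 1\{j\le x_i\le j+1\}$. Both are $C^1$ functions on $\mathbf R$, so $F\in C^1(\mathbf R^d)$.

The passage from $\hat S$ to $F$ commutes with integer translations and with sign changes of the coordinates. It is therefore enough to estimate the derivatives of $F$ on $[0,1/2]^d$. There $C(x)=\prod[0,\xi_i]$, where the $\xi_i$ are independent Bernoulli variables with $s_i=\sin^2\pi x_i$. The score (3) is the function $W(\xi)$ of Lemma 1, and $F=\mathbb E\chi$ with $\chi=\mathbf 1\{W\ge0\}$. As $\mathbb E\chi$ is affine in each $s_i$,

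$$\partial_iF=2\pi\sqrt{v_i}\,I_i. \tag{9}$$

In the interior of the box put $\zeta_i=(\xi_i-s_i)/\sqrt{v_i}$. Then

$$\partial_i^2F=2\pi^2\cos(2\pi x_i)\,I_i,\qquad\partial_i\partial_jF=4\pi^2\,\mathbb E(\chi\zeta_i\zeta_j)\quad(i\ne j).$$

The products $\zeta_i\zeta_j$, $i<j$, are centered and orthonormal. By Bessel's inequality,

$$\sum_{i\ne j}\big(\mathbb E\chi\zeta_i\zeta_j\big)^2\le2\operatorname{Var}\chi\le\tfrac12 .$$

The operator norm of the Hessian is thus at most $2\pi^2+4\pi^2/\sqrt2<5\pi^2$. Since $\nabla F$ is continuous across the faces of the boxes, it is $5\pi^2$-Lipschitz on $\mathbf R^d$.

*The rolling condition.* The set $T_1(S)$ is closed, and $F(x)=1/2$ at each boundary point $x$. Lemmas 1 and 2 and (9) give

$$|\nabla F(x)|\ge\frac\pi{25}>\frac{5\pi^2}{400}.$$

With $g=-\nabla F(x)$ and $c=5\pi^2/2$ we therefore have $|g|\ge2cr$ and

$$\big|F(x+t)-\tfrac12+\langle g,t\rangle\big|\le c|t|^2 .$$

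Let $\nu=g/|g|$. By (4), applied to $g$ and to $-g$, we have $F>1/2$ on $B_r^\circ(x-r\nu)$ and $F<1/2$ on $B_r^\circ(x+r\nu)$. $\square$

PROOF OF THEOREM 2. We work with $r=1/4$. For fixed $x$ and $i$, the numbers $|\psi_{(i,j)}(x)|$ are the distances from $x_i$ to the points of a progression with step $b$. At most one of them is less than $b/2$, and

$$\sum_{j:\,|\psi_{(i,j)}(x)|\ge b/2}e^{-|\psi_{(i,j)}(x)|}\le\frac{2e^{-b/2}}{1-e^{-b}}\le\frac1{4d}. \tag{10}$$

At a bin center $m$ we have $\psi_k(m)\in b/2+2b\mathbf Z$. Hence, for $y$ in the bin of $m$,

$$\rho_k^m=1\ \Rightarrow\ \psi_k(y)\le-b/2,\qquad\rho_k^m=0\ \Rightarrow\ \psi_k(y)\ge-b/2. \tag{11}$$

The series defining $Q$ converge, and $\log Q$ is 1-Lipschitz in the maximum norm. The map $T_2$ is increasing, depends only on $\hat S$ and commutes with the translations in $h\mathbf Z^d$. By (10) and (11), $Q\le1/4$ on $S$.

*The window.* Given $x$, choose for each $i$ one even and one odd $j$ with $\psi_{(i,j)}(x)\in[b/2,5b/2)$. Let $J$ be the set of these $2d$ indices. If $\max_i|x_i-y_i|\ge3b$, then $\psi_k(y)<-b/2$ for some $k\in J$.

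If this holds for every $y\in S$, then (11) gives $\sum_{k\in J}\rho_k\ge1$ for all $\rho$ in the convex hull. In that case $Q(x)\ge e^{b/2}/(2d)=8$. So $3b[-1,1]^d$ is a window, and $3b=24r\log(16d)$.

*The rolling condition.* At a boundary point $x$ we have $Q(x)=1$. Let $\rho=\sum\mu_m\rho^m$ be the minimizer. Optimality gives

$$\sum_ke^{\psi_k(x)}\rho_k\rho_k'\ge1\qquad\text{for all }\rho'\text{ in the convex hull}, \tag{12}$$

with equality if $\rho'=\rho^m$ and $\mu_m>0$.

Put $\theta_k=e^{\psi_k(x)}\rho_k^2$, so that $\sum\theta_k=1$. If $\rho_k>0$, then $\rho^m_k=1$ for some $m$ with $\mu_m>0$, and the equality case of (12) shows that $e^{\psi_k(x)}\rho_k\le1$. Since also $\rho_k\le1$, we obtain $\theta_k\le e^{-|\psi_k(x)|}$.

For every $t\in\mathbf R^d$,

$$Q(x+t)\le\sum_{i,j}\theta_{(i,j)}e^{(-1)^jt_i},\qquad\frac1{Q(x+t)}\le\sum_{i,j}\theta_{(i,j)}e^{-(-1)^jt_i}. \tag{13}$$

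The first inequality follows by using $\rho$ as a competitor at $x+t$. The second follows from (12) and the Cauchy–Schwarz inequality, with $\rho'$ the minimizer at $x+t$.

Set $g_i=\sum_j(-1)^j\theta_{(i,j)}$ and $c=\max_i\sum_j\theta_{(i,j)}$, and note that $c\ge1/d$. For $|t|\le1$, the right-hand sides in (13) are at most

$$1+\langle g,t\rangle+c|t|^2\qquad\text{and}\qquad1-\langle g,t\rangle+c|t|^2,$$

respectively. Take $i$ attaining the maximum $c$. By (10), all but one of the terms $\theta_{(i,j)}$ add up to at most $1/(4d)\le c/4$. Hence $|g|\ge|g_i|\ge c/2=2cr$. With $\nu=g/|g|$, (4) shows that $Q<1$ on $B_r^\circ(x-r\nu)$ and $Q>1$ on $B_r^\circ(x+r\nu)$. $\square$

The lower bounds need two geometric lemmas.

**LEMMA 3.** *If $G_1\subset G_2\subset\cdots$ belong to $\mathscr G(r)$, then so does the closure $G$ of their union.*

PROOF. Let $x\in\partial G$, and let $x_k$ be a point of $G_k$ nearest to $x$. Then $x_k\to x$. Also $x_k\in\partial G_k$, because $x$ is not interior to $G_k$. Along a subsequence, the vectors $\nu_k$ given by (1) converge to some $\nu$. Each point of $B_r^\circ(x\pm r\nu)$ lies in $B_r^\circ(x_k\pm r\nu_k)$ for all large $k$ in the subsequence. So the inner ball is contained in $G$. The outer ball misses every $G_k$ and, being open, misses $G$. $\square$

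**LEMMA 4.** *If $G\in\mathscr G(r)$ is $a\mathbf Z^d$-periodic and $0<a<4r$, then $G=\mathbf R^d$.*

Parallel slabs of width $2r$ show that the constant 4 is best possible.

PROOF. Suppose that $G\ne\mathbf R^d$. Then $\partial G\ne\varnothing$, so the closed periodic set $P=\{y:B_r^\circ(y)\subset G\}$ is nonempty. We first show that each $y$ with $d(y,P)<2r$ has a unique nearest point in $P$.

We may assume that $y\notin P$. Then $d(y,\partial G)<r$. For $y\in G$ this holds because $y\notin P$, and for $y\notin G$ it holds because $P\oplus rB\subset G$.

Let $x$ be a boundary point nearest to $y$, let $t=|x-y|$, and take $\nu$ from (1). If $t>0$, the ball $B_t^\circ(y)$ does not meet $\partial G$. It is therefore disjoint from one of the two balls in (1), and so is tangent to that ball at $x$. Hence $y=x\pm t\nu$, which is also true if $t=0$. Thus $y$ lies strictly between $y_-=x-r\nu\in P$ and $y_+=x+r\nu$.

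Every $z\in P$ satisfies $|z-y_+|\ge2r$, so

$$|z-y|\ge2r-|y-y_+|=|y-y_-|,$$

with equality only for $z=y_-$. This proves uniqueness. The nearest point map $\Pi:\{d(\cdot,P)<2r\}\to P$ is continuous, by uniqueness and compactness, and it commutes with the translations in $a\mathbf Z^d$.

Let $\Phi_0$ be a constant map from $\mathbf R^d$ to $P$, and define

$$\Phi_k(t)=\Pi\big(\Phi_{k-1}(t)+t_ke_k\big),\qquad t\in\mathbf R^d,\quad k=1,\dots,d.$$

This is well defined: $\Phi_{k-1}(t)+a\mathbf Ze_k\subset P$, so the argument of $\Pi$ is within $a/2<2r$ of $P$. By induction, $\Phi_k$ is continuous, depends only on $t_1,\dots,t_k$, and satisfies

$$\Phi_k(t+ae_j)=\Phi_k(t)+ae_j\qquad\text{for }j\le k.$$

So $\Phi_d(t)-t$ is continuous and periodic, and hence bounded. For any $y\in\mathbf R^d$, Brouwer's theorem gives a fixed point of $t\mapsto y+t-\Phi_d(t)$. At that point $y=\Phi_d(t)\in P$. Hence $P=\mathbf R^d$, a contradiction. $\square$

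PROOF OF THEOREM 3. Choose $a\ge2r$ as follows. If $T$ is stationary, take any $a\in[2r,4r)$. If $T$ is binned with $h<2r$, take a multiple $a$ of $h$ in $[2r,4r)$. If $T$ is binned with $h\ge2r$, take $a=h$.

Let $\Lambda=a\mathbf Z^d$, and let $G$ be the closure of the union of the sets $T(S)$ over all finite $S\subset\Lambda$. Then $G$ is $\Lambda$-periodic. Exhausting $\Lambda$ by an increasing sequence of finite sets, we see from Lemma 3 that $G\in\mathscr G(r)$.

In the first two cases, $G=\mathbf R^d$ by Lemma 4. The same is true in the third case, because a binned smoother covers each bin that meets $S$. Indeed, any point of such a bin can be added to $S$ without changing $T(S)$.

The set $\Lambda\oplus K$ is closed and contains each of these sets $T(S)$, so it equals $\mathbf R^d$. This gives $\operatorname{Leb}(K)\ge a^d$. As $(a/2,\dots,a/2)$ is covered, $K$ contains a point with all $|x_i|\ge a/2$. In the stationary case, let $a\uparrow4r$ and use the compactness of $K$. $\square$

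PROOF OF THEOREM 4. Take $S=\mathbf Z^d$ and $r>1/4$. Lemma 4 forces $G=\mathbf R^d$, so $\kappa r\ge\sqrt d/2$. Letting $r\downarrow1/4$ gives the lower bound.

For the upper bound, suppose first that $400r\le1$. Choose $h\in[400r,800r]$ with $1/h$ an integer, and apply Theorem 1 with radius $h/400$. The resulting set is $\mathbf Z^d$-periodic, belongs to $\mathscr G(r)$, and lies between $S$ and $S\oplus2C_0r\sqrt d\,B$. If $400r>1$, take $G=\mathbf R^d=S\oplus(\sqrt d/2)B$. $\square$

PROOF OF THEOREM 5. (a) The second inclusion holds for every sample, by Theorem 1 and the Lipschitz condition.

For the first, consider the bins on which $f\ge\lambda_0$ everywhere. Each has probability at least $p_0$, so there are at most $1/p_0$ of them. With the stated probability, each of them contains an observation. Suppose that this event occurs and that $f(x)\ge\lambda+\varepsilon_n$. The bin of $x$ has diameter $400r\sqrt d$, so $f\ge\lambda+\|\hat f_n-f\|_\infty$ on it. This bin therefore meets $\mathscr X_n^+(\lambda)$, and so it is contained in $L_n^{T_1}(\lambda)$.

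(b) Take $a$ and $\Lambda$ as in the proof of Theorem 3, and put $O=\Lambda\oplus B^\circ_{r/4}(0)$. Call an open ball $U$ *charged* if, for some $N$, the set

$$A_N(U)=\big\{(x_1,\dots,x_N)\in O^N:\ T(\{x_1,\dots,x_N\})\cap U\ne\varnothing\big\}$$

has positive Lebesgue measure. Let $G$ be the set of points $y$ such that every open ball containing $y$ is charged. Then $G$ is $\Lambda$-periodic.

Let $Y_1,Y_2,\dots$ be i.i.d. with a density that is positive exactly on $O$, and put $G_k=T(\{Y_1,\dots,Y_k\})$. If $U$ is not charged, then a.s. it misses every $G_k$. If $U$ is charged, then a.s. some block of $N$ consecutive $Y_i$ lies in $A_N(U)$, and by monotonicity $U$ meets some $G_k$.

Applying this to the balls with rational centers and radii shows that $G$ is a.s. the closure of $\bigcup G_k$. So $G\in\mathscr G(r)$ by Lemma 3. If $a<4r$, then $G=\mathbf R^d$ by Lemma 4. Otherwise $T$ is binned with $h=a$, and $G=\mathbf R^d$ because a.s. every bin contains some $Y_i$.

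In particular, the ball $U$ with center $(a/2,\dots,a/2)$ and radius $r/4$ is charged. Hence there are $N$ and a finite set $\Lambda'\subset\Lambda$ such that

$$A'=A_N(U)\cap\big(\Lambda'\oplus B^\circ_{r/4}(0)\big)^N$$

has positive measure. Define

$$f(x)=M\Big(\frac{r\sqrt d}2+\frac r4-d(x,\Lambda')\Big)_+,$$

with $M$ chosen so that $f$ integrates to one. Then $f>\lambda$ on $\Lambda'\oplus B^\circ_{r/4}(0)$. On $U$ we have $d(x,\Lambda')\ge r\sqrt d-r/4$, so $f=0$ there.

Almost surely, some block of $N$ consecutive observations from $f$ lies in $A'$. Since $\hat f_n\to f$ uniformly, the points of that block belong to $\mathscr X_n^+(\lambda)$ for all large $n$. For these $n$, monotonicity shows that $L_n^T(\lambda)$ meets $U$. $\square$

## REFERENCES

BOLÓN, D., CRUJEIRAS, R. M. and RODRÍGUEZ-CASAL, A. (2024). Granulometric smoothing on manifolds. arXiv:2407.07559.

BUNGERT, L., GARCÍA TRILLOS, N. and MURRAY, R. (2023). The geometry of adversarial training in binary classification. *Inf. Inference* **12** 921–968.

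CHAZAL, F., COHEN-STEINER, D., LIEUTIER, A. and THIBERT, B. (2007). Shape smoothing using double offsets. In *Proc. ACM Symposium on Solid and Physical Modeling* 183–192.

DAL POZ KOUŘIMSKÁ, H., LIEUTIER, A. and WINTRAECKEN, M. (2024). A free lunch: manifolds of positive reach can be smoothed without decreasing the reach. arXiv:2412.04899.

DONALDSON, S. K. (1996). Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.* **44** 666–705.

DUFFIN, R. J. (1962). The extremal length of a network. *J. Math. Anal. Appl.* **5** 200–215.

EDELSBRUNNER, H. (1999). Deformable smooth surface design. *Discrete Comput. Geom.* **21** 87–115.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

ESSEEN, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* **5** 210–216.

FEDERER, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* **93** 418–491.

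GOTSMAN, C. and LINIAL, N. (1994). Spectral properties of threshold functions. *Combinatorica* **14** 35–50.

HARRIS, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

LASRY, J.-M. and LIONS, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* **55** 257–266.

LEWICKA, M. and PERES, Y. (2020). Which domains have two-sided supporting unit spheres at every boundary point? *Expo. Math.* **38** 548–558.

RODRÍGUEZ-CASAL, A. and SAAVEDRA-NIEVES, P. (2019). Minimax Hausdorff estimation of density level sets. arXiv:1905.02897.

SERRA, J. (1982). *Image Analysis and Mathematical Morphology.* Academic Press, London.

WALTHER, G. (1997). Granulometric smoothing. *Ann. Statist.* **25** 2273–2299.

WALTHER, G. (1999). On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Math. Methods Appl. Sci.* **22** 301–316.

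YOMDIN, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* **264** 495–515.
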